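# Transitive selectors and the splitting of primes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of a selector (other than a projection) converge to a quantile, whose level is called the Sperner point. We ask in which dimensions a given $\omega\in(0,1)$ is the Sperner point of a selector with a transitive group of symmetries. Such dimensions exist if and only if $\omega/(1-\omega)$ is an algebraic unit with no other positive conjugate. Fix such an $\omega$, with minimal polynomial $M\in\mathbb Z[t]$. Outside a set of density zero, a dimension $n$ is possible if and only if $M$ is squarefree modulo every prime factor of $n$. If $n$ is a power of a prime that is large enough in terms of $\omega$, it is possible if and only if $M$ splits into linear factors over the field with $n$ elements.

## 1. Introduction

Durango, Fernández, Fernández and González [DFFG] call a continuous function $H:\mathbb R^n\to\mathbb R$ a **selector** if its value is always one of its arguments. Apply $H$ to independent copies of a random variable $X$, then to independent copies of the result, and so on. They prove that, unless $H$ is a projection, this process converges in distribution to the $\omega_H$-quantile of $X$. The level $\omega_H$ depends only on $H$ and is called its *Sperner point*.

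One would like a selector to favour none of its arguments. Full symmetry leaves only the order statistics [DFFG, §4.1]. However, the motivating example of [DFFG], the game value $\max(\min(x_1,x_2),\min(x_3,x_4))$, is impartial without being symmetric. Let us say that $H$ is **transitive** if it is invariant under a transitive group of permutations of the coordinates, and **cyclic** if it is invariant under the cyclic shift. Our question is:

*Given $\omega\in(0,1)$, for which $n$ is there a transitive selector of dimension $n$ with Sperner point $\omega$?*

The answer is arithmetic. The odds $\omega/(1-\omega)$ must be an algebraic unit with no other positive conjugate. Assume this, and let $M\in\mathbb Z[t]$ be the minimal polynomial of $\omega$. Theorem 7.1 gives a constant $C_\omega$ with the following two properties.

- If $n\ge C_\omega\, p^r\log p$ for each prime power $p^r$ dividing $n$, then the dimension $n\ge2$ is possible exactly when $M$ is squarefree modulo every prime factor of $n$. This case covers a set of integers of density one.
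- If $n$ is a power of a prime $p\ge C_\omega$, then $n$ is possible exactly when $M$ splits into linear factors over $\mathbb F_n$.

In both cases cyclic selectors suffice. For example, for a large prime $n$, the level $(3-\sqrt5)/2$ is attained if and only if $n\equiv\pm1 \pmod 5$, and the level $2^{-1/3}$ is attained if and only if $n$ has the form $a^2+27b^2$.

An interior Sperner point is the fixed point of the reliability polynomial of a monotone Boolean function. Its uniqueness goes back to [MS] and [BES]; see [ABMT] and [Mo] for recent treatments. The closest earlier arithmetic result that we know is due to Brodsky and Pippenger [BP]: this point is either $1/2$ or irrational. For trees of maxima and minima it is always irrational, although random mixtures of such trees can produce any level [PPV].

Transitivity forces a sharp threshold [FK], whose asymptotic shape can nevertheless be prescribed [AS]. Our problem requires an exact identity, which then has to hold at all the complex conjugates of $\omega$ as well. The necessary conditions follow quickly from classical arguments, notably the orbit count of Rivest and Vuillemin [RV]. Our contribution is their sufficiency.

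Section 2 presents two examples, and Section 3 derives the necessary conditions. The construction has three ingredients: a chain of cyclic upsets with small boundaries (Section 4), a sequence of level counts with the required fixed point (Section 5), and a supply of periodic words that adjusts these counts modulo $n$ (Section 6). They are assembled in Section 7. Section 8 comments on the dimensions that remain undecided.

### 1.1. Notation and preliminaries

*Words and upsets.* We identify subsets of $\{1,\dots,n\}$ with words in $\{0,1\}^n$. *Level $k$* consists of the words with $k$ ones. If a family $\mathcal A$ has $a_k$ words at level $k$, we write
$$\delta_k(\mathcal A)=a_k\Big/\binom nk,\qquad G_{\mathcal A}(z)=\sum_{k}a_kz^k .$$
An *upset* is a family closed under taking supersets. The Bernoulli product measure with parameter $t$ is denoted by $\mu_t$. From Section 4 on, *invariant* and *orbit* refer to the group of rotations.

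*Selectors.* By [DFFG, §4], selectors correspond bijectively to upsets $\mathcal U$ other than the empty family and the whole cube, through the rule
$$H(x_1,\dots,x_n)\le s\iff \{i:x_i\le s\}\in\mathcal U .$$
Thus $H$ and $\mathcal U$ have the same symmetries. The *module* of $H$ is the integer polynomial
$$h(t)=\mu_t(\mathcal U)=(1-t)^n\,G_{\mathcal U}\big(t/(1-t)\big).$$
We use the following facts from [DFFG, §6]. If $H$ is not a projection, then $h$ has at most one fixed point in $(0,1)$. If there is one, it is the Sperner point, and $h'(0)=h'(1)=0$. Otherwise the Sperner point is $0$ or $1$.

*Minimal polynomials.* For an algebraic $\omega\in(0,1)$ of degree $d$, let $M$ be its minimal polynomial, scaled to have coprime integer coefficients. The corresponding polynomial for the odds $\xi=\omega/(1-\omega)$ is
$$m(z)=(1+z)^d\,M\big(z/(1+z)\big).$$
Its constant coefficient is $M(0)$ and its leading coefficient is $M(1)$. Setting $G_*(z)=z(1+z)^{n-1}$, we have
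$$h(\omega)=\omega\iff G_{\mathcal U}\equiv G_*\pmod m.\tag{1.1}$$

We call $\omega$ **admissible** if it is algebraic, $M(0),M(1)\in\{\pm1\}$, and $M$ has no other root in $(0,1)$. Equivalently, $\xi$ is an algebraic unit with no other positive conjugate. A prime $p$ is **bad** for $\omega$ if $M$ has a repeated factor in $\mathbb F_p[t]$. There are only finitely many bad primes.

## 2. Zermelo's game and the Fano plane

The module of the game value above is $h(t)=(2t-t^2)^2$, and
$$h(t)-t=t(t-1)(t^2-3t+1).$$
Its Sperner point is $(3-\sqrt5)/2$. Modulo $2$ the last factor becomes $t^2+t+1$, which splits over the field with four elements. Four is also the dimension of the selector.

In dimension $7$, let $\mathcal U$ consist of the complements of the lines of the Fano plane, together with all sets of size at least $5$. This upset is transitive, and $G_{\mathcal U}=7z^4+21z^5+7z^6+z^7$. Hence
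$$G_{\mathcal U}-G_*=z\,(z^2-2z-1)(z^3+8z^2+4z+1),$$
so that $\xi=1+\sqrt2$ and $\omega=1/\sqrt2$. Again the minimal polynomial splits: $2t^2-1=2(t-2)(t+2)$ over $\mathbb F_7$.

By contrast, $t^2-3t+1$ is irreducible over $\mathbb F_7$. As we now show, this prevents any transitive selector of dimension $7$ from reproducing the quantile of the game.

## 3. Arithmetic restrictions

The first lemma extends the irrationality result of [BP] to algebraic numbers.

**Lemma 3.1.** *Every Sperner point $\omega\in(0,1)$ is admissible.*

*Proof.* Write $h(t)-t=t(1-t)P(t)$ with $P\in\mathbb Z[t]$. Since $h'(0)=h'(1)=0$, we have $P(0)=-1$ and $P(1)=1$. By Gauss's lemma $M$ divides $P$ in $\mathbb Z[t]$, so $M(0),M(1)\in\{\pm1\}$. Every root of $M$ in $(0,1)$ is a fixed point of $h$, and therefore equals $\omega$. ∎

**Lemma 3.2.** *Let $\omega\in(0,1)$ be the Sperner point of a transitive selector of dimension $n$.*

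a) *No prime factor of $n$ is bad.*

b) *If $n$ is a power of the prime $p$, then $M$ divides $t^n-t$ in $\mathbb F_p[t]$. That is, $M$ splits into distinct linear factors over $\mathbb F_n$.*

*Proof.* Write $h(t)-t=M(t)Q(t)$ with $Q\in\mathbb Z[t]$.

a) By the Margulis–Russo formula, $h'(t)$ is the sum over $i$ of the $\mu_t$-probability that changing the $i$-th letter changes membership in $\mathcal U$. These $n$ integer polynomials coincide, by transitivity. So $h'\equiv0\pmod n$, and hence $M'Q+MQ'\equiv-1\pmod n$. Thus $M$ and $M'$ are coprime modulo every prime factor of $n$.

b) We count orbits as in [RV]. A Sylow $p$-subgroup of a transitive group of degree $p^r$ is itself transitive, so it fixes only the two constant words. Its other orbits on words have sizes divisible by $p$. Hence $h(t)\equiv t^n\pmod p$. ∎

## 4. Necklace upsets

Without symmetry, the Kruskal–Katona theorem suggests building upsets from lexicographic segments; see [EKL] for their isoperimetric properties. We need an invariant substitute. Order the words lexicographically, with $0<1$, and define the **necklace upset**
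$$\mathcal N_w=\{x:\ \text{some rotation of $x$ is}\ \ge w\},\qquad w\in\{0,1\}^n .$$
These are invariant upsets, and they form a chain under inclusion. Replacing $w$ by its predecessor adds at most one orbit. So, for $0<k<n$, the density $\delta_k(\mathcal N_w)$ runs from $0$ to $1$ in steps of at most $n/\binom nk$.

Fix $\varepsilon\in(0,1/3)$ and put $K=\lceil\varepsilon n\rceil$. We call the range $K\le k\le n-K$ the *window*. In this section, $C$ denotes constants depending only on $\varepsilon$.

**Lemma 4.1.** *Let $k$ and $k+1$ lie in the window. Put $\alpha=\delta_k(\mathcal N_w)$ and $\alpha^+=\delta_{k+1}(\mathcal N_w)$, and assume that $0<\alpha<1$. Then:*

a) $n(\alpha^+-\alpha)\le C\alpha^+\log(en/\alpha)$.

b) *If $\log n\le L\le n$ and $1-\alpha\ge e^{-L}$, then $n(\alpha^+-\alpha)\le C(1-\alpha)\,L\log(en/L)$.*

*Proof.* Write $\mathcal N=\mathcal N_w$. Call a position *sensitive* for $x$ if changing its letter changes membership in $\mathcal N$, and let $s(x)$ be the number of sensitive positions. Let $\mathbf P_k$ and $\mathbf E_k$ refer to the uniform measure on level $k$. Counting the edges between the two levels that enter $\mathcal N$ gives
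$$\alpha^+-\alpha=\frac{\mathbf E_{k+1}(s\,\mathbf 1_{\mathcal N})}{k+1}=\frac{\mathbf E_{k}(s\,\mathbf 1_{\mathcal N^c})}{n-k}.\tag{4.1}$$
Both denominators are at least $\varepsilon n$. Also, since $k$ is the most likely level under $\mu_{k/n}$,
$$\mathbf P_k\le(n+1)\,\mu_{k/n}.\tag{4.2}$$

a) Let $J(x)$ be the greatest length of a common prefix of $w$ and a rotation of $x$. If $x\in\mathcal N$, at most $J(x)+1$ letters certify this, so $s(x)\le J(x)+1$. By (4.2), $\mathbf P_{k+1}(J\ge j)\le n(n+1)(1-\varepsilon)^j$. Therefore
$$\mathbf E_{k+1}(s\,\mathbf 1_{\mathcal N})\le\sum_{j\ge0}\min\{\alpha^+,\ n(n+1)(1-\varepsilon)^j\}\le C\alpha^+\log(en/\alpha^+).$$
Now use (4.1) and $\alpha^+\ge\alpha$.

b) Put $t=k/n$, and let $\ell$ be the length of the initial run of ones in $w$. Since $0<\alpha<1$, we have $1\le\ell<n$. Regard the positions as lying on a circle. An arc of length $j$, with $\ell\le j\le n$, is *good* for $x$ if the word read along it differs in at most one place from the first $j$ letters of $w$. A good arc contains at most $j-\ell+1$ zeros of $x$. The $\mu_t$-probability that a given arc is good is at most
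$$(1+j/\varepsilon)\,t^\ell(1-\varepsilon)^{j-\ell}.$$

Let $x\notin\mathcal N$. Every sensitive position carries a zero, and we claim that it lies in a good arc. Let $x'$ be the word obtained by changing that letter, and rotate both words so that $x<w\le x'$. If the changed letter is now the $i$-th, the three words share their first $i-1$ letters. Moreover, $x'$ begins with $\ell$ ones. Hence the first $\max(i,\ell)$ positions form a good arc.

Take a minimal family of good arcs covering the sensitive positions. No point lies in three of them, since one of the three would be contained in the union of the other two. An arc of the family that meets another must contain one of the latter's endpoints, so each arc meets at most two others. The family thus splits into three classes of pairwise disjoint arcs, and one class covers at least $s(x)/3$ zeros.

Choose $\kappa>0$ with $e^{3\kappa}(1-\varepsilon)<1$. Summing over all families of disjoint arcs and using independence, we get
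$$\int_{\mathcal N^c}e^{\kappa s}\,d\mu_t\le\prod_{j=\ell}^n\Big(1+e^{3\kappa(j-\ell+1)}(1+j/\varepsilon)\,t^\ell(1-\varepsilon)^{j-\ell}\Big)^n\le\exp(Cn\ell t^\ell).$$
Jensen's inequality, (4.2) and the hypotheses on $L$ now yield
$$\mathbf E_k(s\mid\mathcal N^c)\le C\,(L+n\ell t^\ell).\tag{4.3}$$

We next show that $nt^\ell\le CL$. If $2\ell+1>n$, then $nt^\ell$ is bounded. Otherwise, take at least $n/(6\ell)$ disjoint blocks of length $2\ell+1$. In each block, the events that the pattern $01^{\ell+1}$ starts at position $i$, for $1\le i\le\ell$, are disjoint. Their total probability is at least $\varepsilon^2\ell t^\ell$. A word outside $\mathcal N$ has no run of $\ell+1$ ones, so
$$e^{-L}\le(n+1)\exp(-\varepsilon^2nt^\ell/6),$$
which gives $nt^\ell\le CL$.

Finally, $\psi(y)=y\log(e/y)$ increases on $(0,1]$, while $\psi(y)/y$ decreases. Hence $\ell t^\ell\le\psi(t^\ell)/\varepsilon\le C\psi(L/n)$. Insert this in (4.3) and apply (4.1). ∎

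## 5. Profiles with a prescribed fixed point

Fix an admissible $\omega$. Choose $\varepsilon\in(0,1/3)$ so that
$$\varepsilon<\frac{|\eta|}{1+|\eta|}<1-\varepsilon\qquad\text{for every complex root $\eta$ of $m$.}$$
In particular, $\varepsilon<\omega<1-\varepsilon$. From now on $n$ is large in terms of $\omega$. Asymptotic estimates are uniform in $k$, with constants that may depend on $\omega$.

### 5.1. A smooth profile

Let $\lambda>0$ be a constant depending only on $\varepsilon$, to be fixed in Lemma 5.1, and put $c=e^{-\lambda}/4$. For $t\in[0,1]$, define
$$U(t)=n^{1-e^{-\lambda t}/2},\qquad V(t)=b\,e^{-\lambda t},\qquad F=U-V,$$
where $0\le b\le2e^\lambda n^{1-2c}$. Then $\sqrt n\le U\le n^{1-2c}$, and
$$F'=\lambda\big(U\log(n/U)+V\big)\ge1,\qquad F^{(j)}=O_j(n^{1-c})\quad(j\ge0).\tag{5.1}$$

Let $\sigma(y)=1/(1+e^{-y})$. Put $\theta_k=\sigma(F(k/n))$ in the window, $\theta_k=0$ below it, and $\theta_k=1$ above it. Write
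$$v_k=\theta_k(1-\theta_k),\qquad\Theta(z)=\sum_k\theta_k\binom nk z^k .$$

For $b=0$ we have $F\ge\sqrt n$, so $\sum_k\theta_k\binom nk\omega^k(1-\omega)^{n-k}$ tends to $1$. For the largest allowed $b$ we have $F\le-n^{1-2c}$, and the sum tends to $0$. By continuity, we may fix $b$ so that the sum equals $\omega$. This means that
$$\Theta(\xi)=G_*(\xi).\tag{5.2}$$

On an interval of length $1/n$, the function $F$ changes by $o(1)$ and $F'$ changes by a factor $1+o(1)$. So, within the window,
$$v_k\ge e^{-O(n^{1-c})},\qquad v_{k+1}=(1+o(1))\,v_k,\qquad\theta_{k+1}-\theta_k=(1+o(1))\frac{v_kF'(k/n)}n=o(1).\tag{5.3}$$
In particular, any quantity that is exponentially small in $n$ is $o(n^{-2}v_k)$. This applies to $n/\binom nk$. For each $k$ in the window we can therefore choose necklace upsets $\mathcal N_k^-\subset\mathcal N_k^+$ with
$$\delta_k(\mathcal N_k^\pm)=\theta_k\pm(2+o(1))\,n^{-2}v_k.\tag{5.4}$$

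**Lemma 5.1.** *For a suitable $\lambda$ and all large $n$, we have $\mathcal N_k^+\subset\mathcal N_{k+1}^-$ whenever $K\le k<n-K$.*

*Proof.* We apply Lemma 4.1 to $\mathcal N_k^+$. The functions $U$, $V$ and $F'$ are evaluated at $k/n$.

If $\theta_k\ge1/2$, then $e^{-2U}\le1-\alpha\le3v_k$. Part b), with $L=2U$, gives $n(\alpha^+-\alpha)\le Cv_kU\log(n/U)$.

If $\theta_k<1/2$, then $e^{-V}/3\le\alpha\le3v_k$, so $\log(en/\alpha)\le V+2\log n=o(n)$. Part a) gives first $\alpha^+\le2\alpha$, and then $n(\alpha^+-\alpha)\le Cv_k(V+\log n)$.

In both cases, by (5.1),
$$\alpha^+-\alpha\le \frac{C_1}{\lambda}\,\frac{v_kF'}n$$
for large $n$, where $C_1$ depends on $\varepsilon$ but not on $\lambda$. Take $\lambda=2C_1$. By (5.3) and (5.4),
$$\delta_{k+1}(\mathcal N_{k+1}^-)-\delta_{k+1}(\mathcal N_k^+)\ge\big(\tfrac12-o(1)\big)\frac{v_kF'}n-O(n^{-2}v_k)>0 .$$
Since the necklace upsets form a chain, the inclusion follows. ∎

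### 5.2. The conjugates

Put $E=\Theta-G_*$. By (5.2), $E$ vanishes at $\xi$. At the other roots of $m$ it need not be small in absolute terms, but it can be cancelled by a very small change of the profile.

**Lemma 5.2.** *Let $\eta\neq\xi$ be a root of $m$, and put $\rho=|\eta|$ and $\tau=\rho/(1+\rho)$. There is an index $k_\rho=\tau n+o(n)$, depending only on $\rho$ and $n$, such that*
$$E(\eta)=O\Big(n^{-3}\,v_{k_\rho}\binom n{k_\rho}\rho^{k_\rho}\Big).$$

*Proof.* Write $\eta=\rho\zeta$. By admissibility, $\zeta\neq1$. Let $\beta_k=\binom nk\rho^k$, and let $k_\rho$ be the first index at which $v_k\beta_k$ attains its maximum $\Omega$. A mode $k_0$ of the sequence $\beta_k$ is within $O(1)$ of $\tau n$, and so lies in the window. Thus, by (5.3),
$$\Omega\ge(1+\rho)^ne^{-O(n^{1-c})}.$$
With $\Delta=n^{1-c/3}$, Hoeffding's inequality gives
$$\sum_{|k-\tau n|\ge\Delta/2}\beta_k\le2(1+\rho)^n\exp\big(-\tfrac12n^{1-2c/3}\big)=o(n^{-3}\Omega).\tag{5.5}$$
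In particular, $|k_\rho-\tau n|<\Delta/2$.

Define $f_k=\theta_k\beta_k$ for all $k$ if $\theta_{k_0}\le1/2$, and $f_k=(1-\theta_k)\beta_k$ for all $k$ otherwise. Set $f_k=0$ outside $[0,n]$. Since $|1+\eta|<1+\rho$, both $G_*(\eta)$ and $\sum_k\beta_k\zeta^k=(1+\eta)^n$ are $o(n^{-3}\Omega)$. It therefore suffices to prove that $S=\sum_kf_k\zeta^k$ is $O(n^{-3}\Omega)$.

First, $f_k\le5\Omega$ in the window. If $f_k/\beta_k\le1/2$, this holds because $f_k\le2v_k\beta_k$. Otherwise, (5.3) provides an index $k'$ between $k_0$ and $k$ with $v_{k'}\ge1/5$. Unimodality then gives $f_k\le\beta_k\le\beta_{k'}\le5\Omega$.

Second, $f_k$ varies slowly. For real $y$ with $|y-\tau n|\le2\Delta$, it is interpolated by $e^{\Phi(y)}$, where
$$\Phi(y)=\log\sigma\big(\pm F(y/n)\big)+\log\frac{\rho^y\,\Gamma(n+1)}{\Gamma(y+1)\Gamma(n-y+1)}.$$
All derivatives of $\log\sigma$ of positive order are bounded. By (5.1), the $j$-th derivative of the first term is therefore $O_j(n^{-cj})$ for $j\ge1$. The second term has first derivative
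$$\log\frac{\rho(n-y)}y+O(1/n)=O(n^{-c/3}),$$
and $j$-th derivative $O_j(n^{1-j})$ for $j\ge2$. So $\Phi^{(j)}=O_j(n^{-cj/3})$ for every $j\ge1$. With $\nabla f_k=f_k-f_{k-1}$, it follows that
$$\nabla^jf_k=O_j(n^{-cj/3}\,\Omega)\qquad\text{for }|k-\tau n|\le\Delta.$$

Now fix an integer $j\ge12/c$ and sum by parts:
$$(1-\zeta)^jS=\sum_k(\nabla^jf_k)\,\zeta^k .$$
The terms with $|k-\tau n|\le\Delta$ contribute $O(n^{-3}\Omega)$. By (5.5), so do the others. ∎

### 5.3. Integer profiles

Rounding Bernstein coefficients is a classical device of Kantorovich. Here we round a quotient by $m$, so as to preserve the fixed point. This step uses the fact that $\xi$ is a unit.

**Lemma 5.3.** *Let $A_0\in\mathbb Z[z]$ have the same coefficients as $\Theta$ outside the window, and suppose that $A_0-G_*$ belongs to the ideal $(m,n)$. Then there is $A=\sum a_kz^k\in\mathbb Z[z]$, of degree $n$, such that*
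$$A\equiv A_0\pmod n,\qquad A\equiv G_*\pmod m,\qquad\Big|a_k\Big/\binom nk-\theta_k\Big|\le n^{-2}v_k\quad(0\le k\le n).$$

*Proof.* Consider the interpolating polynomial
$$E_1(z)=\sum_{m(\eta)=0,\ \eta\ne\xi}E(\eta)\,\Big(\frac z\eta\Big)^{k_{|\eta|}}\frac{m(z)}{(z-\eta)\,m'(\eta)}.$$
It has real coefficients and agrees with $E$ at every root of $m$. So $\Theta-E_1\equiv G_*\pmod m$.

The term corresponding to $\eta$ involves only the degrees from $k_{|\eta|}$ to $k_{|\eta|}+d-1$. These lie in the window, where consecutive values of $v_k\binom nk$ are comparable. By Lemma 5.2, the $k$-th coefficient of $E_1$ is thus $O\big(n^{-3}v_k\binom nk\big)$.

The leading coefficient of $m$ is $\pm1$, so there is $T\in\mathbb Z[z]$ of degree less than $d$ with $A_1:=A_0-nT\equiv G_*\pmod m$. Then
$$\Theta-E_1-A_1=mQ,\qquad Q\in\mathbb R[z],\quad\deg Q\le n-d .$$
Outside the window, the coefficients of the left side belong to $n\mathbb Z$. Both extreme coefficients of $m$ are $\pm1$. Dividing from the bottom and from the top, we see that the coefficients of $Q$ in degrees less than $K$, and in degrees greater than $n-d-K$, belong to $n\mathbb Z$.

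Round each coefficient of $Q$ to a nearest multiple of $n$, obtaining $\widetilde Q$, and put
$$A=A_1+m\widetilde Q=\Theta-E_1+m(\widetilde Q-Q).$$
The two congruences hold by construction. The polynomial $m(\widetilde Q-Q)$ is supported in the window, and its coefficients are $O(n)=o\big(n^{-2}v_k\binom nk\big)$. This gives the inequality. ∎

## 6. Periodic words

Orbits of size $n$ do not affect $G_{\mathcal U}$ modulo $n$, so the hypothesis of Lemma 5.3 has to be arranged with shorter orbits. We do this under either of the following assumptions, in which $C_\omega$ is a sufficiently large constant.

**(A)** $n\ge2$ has no bad prime factor, and $n\ge C_\omega\,p^r\log p$ for every prime power $p^r$ dividing $n$.

**(B)** $n$ is a power of a prime $p\ge C_\omega$, and $M$ splits into linear factors over $\mathbb F_n$.

Both assumptions force $n$ to be large. In case (A), $n$ is not a prime power. In case (B), $p$ is not bad and does not divide the leading coefficient of $M$.

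Let $\mathcal D$ be the set of integers $D>1$ of the form $n/p^j$, with $p$ prime and $j\ge1$. Write $p(D)$ for this prime. Given any constant $C_0$, taking $C_\omega$ large ensures in both cases that
$$D\ge C_0\log p(D)\qquad\text{for all }D\in\mathcal D.\tag{6.1}$$

**Lemma 6.1.** *Assume (A) or (B). There is an invariant family $\mathcal Y$, no member of which contains another, that consists of $p(D)$ orbits of size $D$ at level $(n/D)(\lfloor D/2\rfloor+i)$ for each $D\in\mathcal D$ and each $0\le i<d$. All these levels lie in $[n/3,2n/3]$, and $|\mathcal Y|\le dn^2$.*

*Proof.* The last two claims hold because $D\ge C_0\log 2$ is large and $p(D)D\le n$.

Choose the orbits one at a time, in increasing order of $D$. When an orbit of size $D$ is required, at most $dD^2e^{D/C_0}$ words have been chosen, by (6.1). Take a uniformly random block of length $D$ with $\lfloor D/2\rfloor+i$ ones, and repeat it $n/D$ times.

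The ones of an earlier word occupy at least $D/3$ residue classes modulo $D$, and so do its zeros. Hence the new word is comparable with it with probability at most $2(2/3)^{D/3}$. The probability that the new word has period less than $D$ is at most $D\,2^{D/2}\big/\binom D{\lfloor D/2\rfloor+i}$.

If $C_0$ is large in terms of $d$, the sum of all these probabilities is less than $1$, so a suitable word exists. The family already chosen is invariant, so we may add the whole orbit of that word. ∎

The next proof uses the relation between necklaces and Witt vectors [MR], in an elementary form that we verify directly.

**Lemma 6.2.** *Assume (A) or (B). Let $\mathcal A$ be an invariant family containing $1^n$ but not $0^n$. Then some union of orbits $\mathcal Y'\subset\mathcal Y$ satisfies*
$$G_{\mathcal A}+G_{\mathcal Y'}-G_*\in(m,n).$$

*Proof.* Let $p$ divide $n$, and write $n=up^r$ with $p\nmid u$. The orbits of $\mathcal Y$ with $p(D)\ne p$ have sizes divisible by $p^r$. By the Chinese remainder theorem, it is enough to solve the problem in the finite ring
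$$R=\mathbb Z[z]/(m,p^r),$$
using only the orbits with $p(D)=p$. Define additive subgroups of $R$ by
$$W_0=0,\qquad W_j=\sum_{i=1}^jp^{r-i}\,\mathbb Z[z^{p^i}]\quad(1\le j\le r).$$
Let $r'=r$ in case (A), and $r'=r-1$ in case (B).

*Step 1: the available orbits can produce any element of $W_{r'}$.* For $1\le j\le r'$, the quotient $W_j/W_{j-1}$ is a vector space over $\mathbb F_p$. The orbits of size $D=n/p^j$ contribute the elements
$$u\,p^{r-j}\,(z^{p^j})^{\lfloor D/2\rfloor+i},\qquad0\le i<d,$$
and each is available $p$ times. Since $\xi^{p^j}$ is an algebraic unit of degree at most $d$, any $d$ consecutive powers of it span $\mathbb Z[\xi^{p^j}]$ over $\mathbb Z$. So these contributions span $W_j/W_{j-1}$. Now choose the orbits successively for $j=r',r'-1,\dots,1$.

*Step 2: $G_{\mathcal A}\in W_r$, and $p^{r-j}f^{p^j}\in W_j$ for all $f\in R$ and $1\le j\le r$.* An orbit whose stabilizer has order $q$ contributes a term $(n/q)z^{qk}$. If $p^i$ is the exact power of $p$ in $q$, this term lies in $p^{r-i}\mathbb Z[z^{p^i}]$. This proves the first claim.

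For the second, represent $f$ by a polynomial with nonnegative coefficients, and regard it as the generating function of a finite weighted alphabet. Then $f^{p^j}$ counts the strings of length $p^j$ by weight. Each rotation orbit of such strings contributes a term $p^{j-i}z^{p^ik}$ with $0\le i\le j$. Multiplying by $p^{r-j}$ gives an element of $W_j$.

*Step 3: the ideal $I=(1+z)^{n-1}R$ satisfies $p^{r-j}I\subset W_j$ for $0\le j\le r$.* The ring $R$ has order $p^{rd}$ and is a product of local rings. In each factor, either $1+z$ is invertible or $(1+z)^{rd}=0$. Since $n-1\ge d\log_2n\ge rd$, the ideal $I$ is the product of the factors of the first kind. Substitute $t=z/(1+z)$, and note that $1-t$ is invertible modulo $M$ because $M(1)=\pm1$. We obtain ring isomorphisms
$$I\cong R\big[(1+z)^{-1}\big]\cong\mathbb Z[t]/(M,p^r).$$
As $p$ is not bad, $I/pI\cong\mathbb F_p[t]/(M)$ is a (possibly empty) product of finite fields, and the Frobenius map on it is onto. Each element of $I$ can thus be written as $f^{p^j}+pg$ with $f,g\in I$. The claim follows from Step 2 by induction on $j$.

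*Conclusion.* In case (A), we have $G_*\in I\subset W_r$ and $G_{\mathcal A}\in W_r$. So $G_*-G_{\mathcal A}\in W_{r'}$.

In case (B), $p$ does not divide $m(-1)$, which is the leading coefficient of $M$ up to sign. Hence $1+z$ is invertible and $I=R$. All nonconstant words have orbits of size divisible by $p$. So, in $R/pR\cong\mathbb F_p[t]/(M)$,
$$G_*-G_{\mathcal A}=z(1+z)^{n-1}-z^n=(1+z)^n(t-t^n)=0,$$
because $M$ splits into distinct linear factors over $\mathbb F_n$. Thus $G_*-G_{\mathcal A}\in pI\subset W_{r'}$.

In both cases, Step 1 finishes the proof. ∎

## 7. A realization theorem for transitive selectors

**Theorem 7.1.** *Let $\omega$ be admissible, with minimal polynomial $M$. There is a constant $C_\omega$ such that the following statements hold for every $n\ge2$.*

a) *Suppose that $n\ge C_\omega\,p^r\log p$ for every prime power $p^r$ dividing $n$. Then $\omega$ is the Sperner point of a transitive selector of dimension $n$ if and only if $M$ is squarefree modulo every prime factor of $n$.*

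b) *Suppose that $n$ is a power of a prime $p\ge C_\omega$. Then $\omega$ is the Sperner point of a transitive selector of dimension $n$ if and only if $M$ splits into linear factors over $\mathbb F_n$.*

*In both cases the selector, when it exists, can be taken cyclic.*

*Proof.* Necessity is Lemma 3.2. For sufficiency, assume (A) or (B), and take $\mathcal Y$ from Lemma 6.1.

Let $\mathcal Y^\uparrow$ consist of the words that strictly contain a member of $\mathcal Y$. Let $\mathcal Y^\downarrow$ consist of the words contained in a member of $\mathcal Y$, including the members themselves. These two families are disjoint, because no member of $\mathcal Y$ contains another. For $k$ in the window, put
$$\mathcal V_k^\pm=(\mathcal N_k^\pm\cup\mathcal Y^\uparrow)\setminus\mathcal Y^\downarrow .$$
These are invariant upsets that contain $\mathcal Y^\uparrow$ and are disjoint from $\mathcal Y$. By Lemma 5.1,
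$$\mathcal V_k^-\subset\mathcal V_k^+\subset\mathcal V_{k+1}^- .$$
Every member of $\mathcal Y$ has at least $n/3$ ones and at least $n/3$ zeros. So, in the window, $\delta_k(\mathcal Y^\uparrow\cup\mathcal Y^\downarrow)\le2dn^2(1-\varepsilon)^{n/3}$. This is exponentially small, and hence (5.4) also holds for $\mathcal V_k^\pm$.

Call a family $\mathcal U$ *compatible* if it contains no word below the window, contains every word above it, and satisfies
$$\mathcal V_k^-\subset\mathcal U\subset\mathcal V_k^+\cup\mathcal Y\qquad\text{on level $k$, for each $k$ in the window.}$$
Every compatible family is an upset. To see this, let $x\in\mathcal U$ be at level $k$, with $K\le k<n-K$, and let $x'\supset x$ be at level $k+1$. Then $x'$ belongs to $\mathcal V_k^+$ or to $\mathcal Y^\uparrow$. In either case $x'\in\mathcal V_{k+1}^-$, so $x'\in\mathcal U$.

Let $\mathcal A$ be the smallest compatible family. It is invariant and disjoint from $\mathcal Y$. Take $\mathcal Y'$ from Lemma 6.2 and put $\mathcal U_0=\mathcal A\cup\mathcal Y'$. Then $A_0=G_{\mathcal U_0}$ satisfies the hypotheses of Lemma 5.3. Let $A=\sum a_kz^k$ be the polynomial given by that lemma.

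In the window, $\delta_k(\mathcal U_0)=\theta_k-(2+o(1))n^{-2}v_k$. So the number of words that must be added at level $k$ to reach $a_k$ is a positive multiple of $n$, and is at most
$$(3+o(1))\,n^{-2}v_k\binom nk .$$
The invariant family $\mathcal V_k^+\setminus\mathcal V_k^-$ has $(4+o(1))\,n^{-2}v_k\binom nk$ words at level $k$, none of them in $\mathcal U_0$.

Almost all of these words have orbits of size $n$. Indeed, the number of level-$k$ words fixed by a subgroup of order $q>1$ is either $0$ or $\binom{n/q}{k/q}\le\binom nk^{1/2}$. Shorter orbits therefore have density at most $n\binom nk^{-1/2}=o(n^{-2}v_k)$.

We can thus add orbits of size $n$ at each level so as to obtain an invariant compatible family $\mathcal U$ with $G_{\mathcal U}=A$. It defines a cyclic selector, which is not a projection because $n\ge2$. Since $A\equiv G_*\pmod m$, its Sperner point is $\omega$, by (1.1). ∎

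**Corollary 7.2.** *For $\omega\in(0,1)$, the following are equivalent:*

i) *$\omega$ is the Sperner point of a selector;*

ii) *$\omega$ is the Sperner point of a cyclic selector;*

iii) *$\omega/(1-\omega)$ is an algebraic unit with no other positive conjugate.*

*In this case, the dimensions of the transitive selectors with Sperner point $\omega$ form a set of natural density $\prod_{p\text{ bad}}(1-1/p)$.*

*Proof.* Clearly ii) implies i), and i) implies iii) by Lemma 3.1. Assume iii). An integer $2\le n\le N$ that fails the hypothesis of Theorem 7.1 a) has the form $up^r$ with $u<C_\omega\log N$. For each such $u$ there are $O(N/(u\log N))$ prime powers up to $N/u$, by Chebyshev's estimate. So there are $O(N\log\log N/\log N)$ exceptions in all. Theorem 7.1 a) now gives both ii) and the density. ∎

**Example 7.3.** Each of the following levels is admissible. The last column lists the possible dimensions among all sufficiently large primes.

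| $\omega$ | $M(t)$ | bad primes | density of dimensions | large prime dimensions |
|---|---|---|---|---|
| $1/2$ | $2t-1$ | none | $1$ | all |
| $(3-\sqrt5)/2$ | $t^2-3t+1$ | $5$ | $4/5$ | $n\equiv\pm1\pmod5$ |
| $1/\sqrt2$ | $2t^2-1$ | none | $1$ | $n\equiv\pm1\pmod8$ |
| $2^{-1/3}$ | $2t^3-1$ | $3$ | $2/3$ | $n=a^2+27b^2$ |

The two middle rows use quadratic reciprocity. The last row uses Gauss's theorem that $t^3-2$ splits into linear factors modulo a prime $n>3$ exactly when $n=a^2+27b^2$ for some integers $a,b$ (see [Co]).

## 8. The remaining dimensions

Theorem 7.1 leaves out the powers of small primes and the integers $up^r$ with $p\nmid u$ and $1<u<C_\omega\log p$. Further obstructions occur in these ranges, even for the median.

**Remark 8.1.** For $\omega=1/2$, both conditions of Lemma 3.2 always hold. Yet no dimension $n=2^r\ge2$ is possible. The proof of Lemma 3.2 b) shows that $|\mathcal U|$ is odd, whereas $h(1/2)=1/2$ requires $|\mathcal U|=2^{n-1}$. So the lower bound on $p$ in Theorem 7.1 b) cannot be dropped.

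**Remark 8.2.** The answer can also depend on the group. Let $n=2p$, with $p$ an odd prime. The upset of a cyclic selector contains either $1$ or $3$ of the four words of period at most $2$, so $|\mathcal U|\equiv1$ or $3\pmod p$. Since $2^{n-1}\equiv2\pmod p$, no cyclic selector of dimension $2p$ has Sperner point $1/2$. For $n=6$, however, a transitive one exists: take the ten triangles of the six-vertex triangulation of the projective plane, together with the $22$ sets of size at least $4$. We do not know a general criterion for the remaining dimensions.

## References

[ABMT] C. Alves, R. Baldasso, C. G. Moreira and A. Teixeira, *Percolation on hierarchical lattices*, arXiv:2606.11503.

[AS] D. Ahlberg and J. E. Steif, *Scaling limits for the threshold window: when does a monotone Boolean function flip its outcome?* (with an appendix by G. Pete), Ann. Inst. H. Poincaré Probab. Statist. 53 (2017).

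[BES] Z. W. Birnbaum, J. D. Esary and S. C. Saunders, *Multi-component systems and structures and their reliability*, Technometrics 3 (1961).

[BP] A. Brodsky and N. Pippenger, *The Boolean functions computed by random Boolean formulas or how to grow the right function*, Random Structures Algorithms 27 (2005); arXiv:cs/0302028.

[Co] D. A. Cox, *Primes of the form $x^2+ny^2$*, Wiley, 1989.

[DFFG] F. Durango, J. L. Fernández, P. Fernández and M. J. González, *A limit theorem for selectors*, arXiv:1407.4666.

[EKL] D. Ellis, N. Keller and N. Lifshitz, *On a biased edge isoperimetric inequality for the discrete cube*, arXiv:1702.01675.

[FK] E. Friedgut and G. Kalai, *Every monotone graph property has a sharp threshold*, Proc. Amer. Math. Soc. 124 (1996).

[Mo] E. Mossel, *Consensus times for monotone aggregation dynamics*, arXiv:2609.04468.

[MR] N. Metropolis and G.-C. Rota, *Witt vectors and the algebra of necklaces*, Adv. Math. 50 (1983).

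[MS] E. F. Moore and C. E. Shannon, *Reliable circuits using less reliable relays*, J. Franklin Inst. 262 (1956).

[PPV] C. Papadimitriou, S. Petti and S. Vempala, *Cortical computation via iterative constructions*, arXiv:1602.08357.

[RV] R. L. Rivest and J. Vuillemin, *On recognizing graph properties from adjacency matrices*, Theoret. Comput. Sci. 3 (1976).
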